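# Subset selection at the best-subset rate in polynomial time for Matérn designs with arbitrary locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exhaustive best-subset selection predicts well under any correlation among the predictors, whereas the guarantees for the splicing algorithm require nearly orthogonal predictors. We close this gap, up to constants, for a standard model of spatial dependence: a Matérn field observed at arbitrary distinct locations, with arbitrary measurement-error variances and global factors. Fix the spatial dimension, the number of factors and a noninteger smoothness. We prove that a local search that adds bounded blocks of variables then has no bad stable points. For any response, it finds in polynomial time $O(s)$ variables that fit as well as the best $s$, to any prescribed relative accuracy. With Gaussian predictors and noise and $s$ true variables, it attains prediction error $O(\sigma^2s\log p/n)$ from $O(s\log p)$ observations. Under a signal condition, it returns the true subset, which is also the exact best subset. The constants do not depend on the locations or their separation. Integer smoothness costs powers of the logarithm of the smallest spacing. The proof reduces subset selection to Whitney's extension problem.

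best-subset selection | splicing | Matérn covariance | finiteness principle

> **Significance.** Predictors measured at nearby pixels or sensors become almost collinear as the resolution improves, and eigenvalue-based guarantees for sparse regression become vacuous. For Matérn dependence of fixed dimension and noninteger smoothness, we show that a polynomial algorithm keeps the prediction rate of exhaustive search at every resolution. The algorithm does not need to know the locations.

---

Consider a response $y\in\mathbb R^n$ and a design $X\in\mathbb R^{n\times p}$, with $p\ge3$. Let $P_A$ be the projection onto the columns indexed by $A$, and put $\|v\|_n^2=v^\top v/n$. Best-subset selection solves

$$\min_{|B|\le s}R(B),\qquad R(B)=\|y-P_By\|_n^2. \tag{1}$$

Its penalized version has prediction error of order $\sigma^2s\log p/n$ on every design (1), and its selection consistency needs no eigenvalue condition (2). For general designs, however, the problem is hard to solve or approximate (3, 4), and conditioning is an obstacle for efficient algorithms (5, 6).

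Zhu, Wen, Zhu, Zhang and Wang (7) introduced splicing, a local search driven by the loss changes, or sacrifices, of single variables. They proved that it recovers the best subset in polynomial time when the signal is strong enough and the sparse eigenvalues are close to one. This leaves open the strongly correlated designs on which exhaustive search has the most to offer.

Spatial data supply such designs. Let $t_1,\dots,t_p\in\mathbb R^d$ be distinct, and define

$$\Gamma_{ij}=k_\nu(t_i-t_j)+\tau_i^2\mathbf 1\{i=j\}+l_i^\top l_j,\qquad k_\nu(t)=\frac1{(2\pi)^d}\int\frac{e^{\mathrm i\omega\cdot t}\,d\omega}{(1+|\omega|^2)^{\nu+d/2}}. \tag{2}$$

The three terms are a Matérn field of smoothness $\nu>0$, measurement errors with $\tau_i\ge0$, and $q$ factors with loadings $l_i\in\mathbb R^q$. Even on a regular grid in the unit cube, the sparse condition number can be of order $p^{2\nu/d}$ or more. For scattered locations it is unbounded.

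Earlier efficient methods for ill-conditioned designs use other structure. Kelner, Koehler, Meka and Rohatgi (8) show that the Lasso can need $\Omega(\sqrt p)$ observations for a random walk. Their preconditioned Lasso needs a known dependency graph and a sample size proportional to its treewidth, which is already of order $\sqrt p$ for a planar lattice. Other results assume that the response and predictors are jointly walk-summable (9), that the correlation comes from a few latent variables (10), or that the support is random (11). Fast rates in functional regression have been obtained for separated influential locations (12, 13). To our knowledge, no polynomial algorithm was known to attain the best-subset rate under Eq. 2 for arbitrary supports and locations when $d\ge2$.

We prove three things. First, under Eq. 2, the gain from adding any set of variables is at most a constant times its size times the gain of one bounded block. Second, this rules out bad local optima and gives a polynomial approximation algorithm for Eq. 1. Third, the same algorithm satisfies an oracle inequality that allows many weak effects, and it finds the exact best subset under a signal condition.

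The algorithm descends from splicing (7) and forward–backward selection (14). The block inequality is a relative of the submodularity ratio (15). Our main external tool is Fefferman's finiteness theorem for jets (16), and our fast block search adapts a recursion of Fefferman and Klartag (17). The Sobolev extension theory of ref. 18 needs an integrability exponent above $d$, so it does not cover the Hilbert spaces used here when $d\ge2$. The new step is an extension estimate whose cost counts only the variables being added, however many are already in the model.

We write $\langle u,v\rangle_n=u^\top v/n$, and $X_j$ for the $j$th column. The support of a coefficient vector $\beta^*$ is $A^*$, and $s^*=|A^*|$.

## Method

**Block splicing.** For an active set $A$, define the backward and forward sacrifices, with refitting, by

$$\xi_j=R(A\setminus\{j\})-R(A)\quad(j\in A),\qquad \zeta_T=R(A)-R(A\cup T)\quad(T\subseteq A^c).$$

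Fix a block size $r$ and a size limit $s_{\max}$. Call $A$ *$\lambda$-stable* if $\xi_j\ge\lambda$ for every $j\in A$ and $\zeta_T\le2r\lambda$ whenever $|T|\le r$.

**Algorithm 1: BlockSplice$(A,\lambda)$.**

1. While some $j\in A$ has $\xi_j<\lambda$, delete one such $j$.
2. If some $T$ with $|T|\le r$ has $\zeta_T>2r\lambda$, add it. Then report overflow if $|A|>s_{\max}$, and otherwise go to step 1.
3. If there is no such $T$, return $A$.

Every move lowers the potential

$$\Phi_\lambda(A)=R(A)+\tfrac32\lambda|A| \tag{3}$$

by at least $\lambda/2$.

**Adaptive selection.** The sparsity and the noise level are unknown, so we lower $\lambda$ until it is a fraction $\gamma\in(0,1]$ of the loss.

**Algorithm 2.**

1. Set $A=\varnothing$ and $\lambda=R(\varnothing)$.
2. While $\lambda>\gamma R(A)>0$, run BlockSplice$(A,\lambda/2)$. On overflow, leave the loop with $A$ and $\lambda$ unchanged. Otherwise replace $A$ by the result and halve $\lambda$.
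3. Output $\hat A=A$ and its least-squares coefficients $\hat\beta$.

The output is stable at the final value of $\lambda$.

## Theoretical Results

**Conditions.** Let $r_0=r_0(\nu,d)$ be the finiteness number in Fefferman's theorem, stated in Appendix B. Throughout, $r\ge(q+1)r_0$ is fixed. Put

$$h_j=\min\{1,\min_{i\ne j}|t_i-t_j|\},\qquad \Lambda=\begin{cases}1,&\nu\notin\mathbb N,\\ \log(e/\min_jh_j),&\nu\in\mathbb N.\end{cases}$$

1. For some $\Gamma$ as in Eq. 2 and some $\kappa\ge1$, every $v$ with at most $2s_{\max}+r$ nonzero entries satisfies
$$\kappa^{-1}v^\top\Gamma v\le\|Xv\|_n^2\le\kappa\,v^\top\Gamma v.$$
2. $y=\mu+\epsilon$, where $\mu\in\mathbb R^n$ is arbitrary and $\epsilon\sim N(0,\sigma^2I_n)$ with $\sigma>0$.
3. $3000L\log p/n\le\gamma\le1$ and $s_{\max}=\lfloor1/\gamma\rfloor$.

Here $L=Kr^2$, with $K$ the constant of Theorem 1. For noninteger $\nu$, it depends only on $\nu,d,r$ and $\kappa$.

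*Remark 1.* Condition 1 does not bound the condition number of $\Gamma$. Because the locations are arbitrary, it covers every correlation range and every injective deformation of space. Designs with bounded sparse eigenvalues are the special case of widely spaced locations. The autoregressive and equicorrelated covariances simulated in ref. 7 are covered as well, through $\nu=1/2$, $d=1$ and through $q=1$, respectively.

**Computational Theory.** The first result is the source of all the others.

**Theorem 1 (Block inequality).** *Suppose Condition 1 holds. There is $K=C(\nu,d)\kappa^2\Lambda\ge1$ such that, for every $y$ and all disjoint $A,B$ with $|A\cup B|\le2s_{\max}+r$,*

$$R(A)-R(A\cup B)\le K|B|\max_{T\subseteq B,\ |T|\le r}\zeta_T. \tag{4}$$

*Remark 2.* Blocks are necessary. For noninteger $\nu$ and $r\le\lceil\nu\rceil$, Eq. 4 fails for every $K$ that is independent of the locations (Appendix F). In particular, it fails for single-variable sacrifices.

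**Theorem 2 (No bad stable sets).** *Suppose Condition 1 holds, and let $y\neq0$ be arbitrary.*

*(a) If $A$ is $\lambda$-stable and $|A|,|B|\le s_{\max}$, then*

$$R(A)+\frac{\lambda}{4L}|A\setminus B|\le R(B)+5L\lambda|B\setminus A|. \tag{5}$$

*(b) Let $R_{\min}$ be the smallest positive $R(A)$ with $|A|\le s_{\max}$. Algorithm 2 makes at most*

$$11L(s_{\max}+r)\Big(1+\log_2\frac{R(\varnothing)}{\gamma R_{\min}}\Big)$$

*moves. Each search for a move takes $O(np^2+p^r)$ arithmetic operations.*

*(c) For every $s\le s_{\max}/(28L^2)$, the algorithm visits a set $A$ with*

$$|A|\le28L^2s+r,\qquad(1-5L\gamma s)R(A)\le\min_{|B|\le s}R(B).$$

For rational data, $\log(R(\varnothing)/R_{\min})$ is polynomial in the input length. Relative accuracy $\varepsilon$ in (c) therefore takes time polynomial in the input length and $\log(1/\varepsilon)$. When the spatial model is known, the exponent $r$ can be removed.

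**Theorem 3 (Quadratic block search).** *Suppose that $\nu\notin\mathbb N$, that the parameters of $\Gamma$ are given, and that evaluating $k_\nu$ or one of its derivatives takes one operation. There is $r'=r'(\nu,d,q,r)$ with the following property. If Condition 1 holds with $r'$ in place of $r$, step 2 of Algorithm 1 can be restricted to at most $p$ blocks of size at most $r'$, with threshold $2r'\lambda$. Each search then takes $O(np^2)$ operations. Theorems 2, 4 and 5 remain valid with $r'$ in place of $r$ and a larger constant $L$.*

**Statistical Theory.** The next theorem assumes no sparsity. It applies, in particular, when there are many weak effects.

**Theorem 4 (Oracle inequality).** *Under Conditions 1–3, with probability at least $1-4p^{-2}-2e^{-n/64}$, we have $R_{\min}\ge\sigma^2/4$, and every $B$ with $|B|\le s_{\max}/(200L^2)$ satisfies*

$$\|X\hat\beta-\mu\|_n^2\le\|P_B\mu-\mu\|_n^2+120L\gamma|B|\big(\|P_B\mu-\mu\|_n^2+2\sigma^2\big).$$

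Exact recovery needs a margin of the kind studied in ref. 2.

**Theorem 5 (Recovery and global optimality).** *Suppose Conditions 1–3 hold, $\mu=X\beta^*$ and $s^*\le s_{\max}/(200L^2)$. Assume that*

$$\|\mu-P_A\mu\|_n^2\ge64L\gamma\sigma^2|A^*\setminus A|\quad\text{whenever }|A\setminus A^*|\le40L^2|A^*\setminus A|. \tag{6}$$

*Then, with the probability in Theorem 4, $\hat A=A^*$. On the same event, $A^*$ is the unique solution of Eq. 1 for $s=s^*$, and the unique minimizer of $\log R(A)+\gamma|A|$ over $|A|\le s_{\max}$. A sufficient condition for Eq. 6 is*

$$\min_{j\in A^*}(\beta_j^*)^2(h_j^{2\nu}+\tau_j^2)\ge C(\nu,d)\kappa L\gamma\sigma^2. \tag{7}$$

*Remark 3.* With $\gamma=\log p\,\log\log n/n$, this criterion is equivalent to the SIC of ref. 7. For fixed $L$, that choice meets the lower bound in Condition 3 for large $n$. With $\gamma\asymp\log p/n$, Eq. 7 is minimax optimal up to constants for a pure Matérn field of noninteger smoothness on a regular grid (Appendix F).

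**Corollary 1 (Random designs).** *Let $\nu\notin\mathbb N$. Let the rows of $X$ be independent $N(0,\Sigma)$ vectors, independent of $\epsilon$, with $\kappa_0^{-1}\Gamma\preceq\Sigma\preceq\kappa_0\Gamma$. Suppose Condition 2 holds with $\mu=X\beta^*$ and $s^*\ge1$. Take $\kappa=4\kappa_0$, $\gamma=3000L\log p/n$ and $s_{\max}=\lfloor1/\gamma\rfloor$. If $n\ge Cs^*\log p$, then with probability at least $1-4p^{-2}-4e^{-n/64}$,*

$$(\hat\beta-\beta^*)^\top\Sigma(\hat\beta-\beta^*)\le C\,\frac{\sigma^2s^*\log p}{n}.$$

*The constant $C$ depends only on $\nu,d,r$ and $\kappa_0$.*

## Summary

For Matérn designs of fixed dimension, noninteger smoothness and number of factors, bounded blocks detect every large improvement that a set of variables can make. Local search therefore attains the prediction rate of exhaustive search, however the locations cluster.

The constants are large and have not been optimized, and we report no simulations. Exact optimality is proved under Eq. 6. Without that condition, we obtain the approximation in Theorem 2. We do not know whether the factor $\Lambda$ is necessary for integer smoothness.

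## Appendix: Proofs

### A. Three facts about Sobolev spaces

In Appendices A and B, constants $C,c_0$ depend only on $\nu$ and $d$. Put $\alpha=\nu+d/2$ and $m=\lceil\nu\rceil-1$. The reproducing kernel Hilbert space of $k_\nu$ is $H=H^\alpha(\mathbb R^d)$, with

$$\|F\|_H^2=(2\pi)^{-d}\int(1+|\omega|^2)^\alpha|\hat F(\omega)|^2\,d\omega.$$

Let $C^\nu$ be the space of functions with bounded derivatives through order $m$, whose derivatives of order $m$ are Hölder with exponent $\nu-m$. The jet $J_tF$ is the Taylor polynomial of $F$ at $t$ of degree $m$. By Sobolev embedding, $H$ embeds in the functions with bounded continuous derivatives through order $m$, and in $C^\nu$ if $\nu\notin\mathbb N$. Taylor's theorem gives

$$J_tF=J_tG\quad\Longrightarrow\quad|F(z)-G(z)|\le C\|F-G\|_{C^\nu}|z-t|^\nu. \tag{8}$$

We use the characterization of $H$ by compactly supported wavelets (19) in the following form. Each dyadic cube $Q$, with center $z_Q$ and side $\ell\le1$, carries a seminorm $N_Q$ that depends only on values in the ball $Q^*=\mathbb B(z_Q,c_0\ell)$. These seminorms satisfy

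$$\|F\|_H^2\asymp\sum_QN_Q(F)^2,\qquad N_Q(F)\le\ell^{-\alpha}\|F\|_{L^2(Q^*)}. \tag{9}$$

Explicitly, $N_Q$ is $\ell^{-\alpha}$ times the Euclidean norm of the wavelet coefficients at $Q$, including the scaling coefficient when $\ell=1$.

**Lemma 1 (Cutoff).** *Let $\delta\le1$, and let $\theta$ be supported in $\mathbb B(z,\delta)$ with $|\partial^k\theta|\le C_k\delta^{-|k|}$ for all $k$. If $\|g\|_H\le1$ and $|g|\le\delta^\nu$ on this ball, then $\|\theta g\|_H\le C$.*

*Proof.* The rescaling $\tilde g(u)=\delta^{-\nu}g(z+\delta u)$ preserves $\int|\omega|^{2\alpha}|\hat g|^2$. Split $\tilde g=g_0+g_1$ into frequencies $|\omega|\le1$ and $|\omega|>1$. Then $\|g_1\|_H\le C$, so $|g_1|\le C$, and hence $|g_0|\le C$ on the unit ball.

By Cauchy–Schwarz, the derivatives of $g_0$ of order $\lceil\alpha\rceil$ are bounded by $C$. Taylor's theorem and the equivalence of norms on polynomials then bound all its lower derivatives on the ball. Thus multiplying either $g_0$ or $g_1$ by $\theta(z+\delta\,\cdot)$ gives a function of norm at most $C$. Scaling back preserves the homogeneous seminorm and does not increase the $L^2$ norm. ∎

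Fix a smooth $\chi$ that equals one near zero and is supported in $\{|z|<1/2\}$.

**Lemma 2 (Bumps).** *If $0<\delta_j\le h_j$, then*

$$\Big\|\sum_ja_j\chi\big((\cdot-t_j)/\delta_j\big)\Big\|_H^2\le C\sum_ja_j^2\delta_j^{-2\nu}.$$

*Consequently $\Gamma\succeq C^{-1}\operatorname{diag}(h_j^{2\nu}+\tau_j^2)$.*

*Proof.* The bumps lie in disjoint balls, and the $j$th term has squared norm at most $Ca_j^2\delta_j^{-2\nu}$. At most $C$ bumps with $\delta_j\ge\ell$ meet a given $Q^*$, so their total contribution to Eq. 9 obeys the claimed bound. By the $L^2$ estimate in Eq. 9, the remaining bumps contribute at most $C\sum_ja_j^2\delta_j^d\sum_{\ell>\delta_j}\ell^{-2\alpha}$, with $\ell$ dyadic. This obeys the bound too.

The smallest squared norm of an interpolant of $a$ is $a^\top[k_\nu(t_i-t_j)]^{-1}a$. Taking $\delta_j=h_j$ gives the last assertion. ∎

**Lemma 3 (Regularization).** *For each $F\in H$ there is $\tilde F$ with the same values at $t_1,\dots,t_p$ such that $\|\tilde F\|_H\le C\|F\|_H$ and $\|\tilde F\|_{C^\nu}\le C\sqrt\Lambda\,\|F\|_H$.*

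*Proof.* For noninteger $\nu$, take $\tilde F=F$. Otherwise let $h=\min_jh_j$, and split $F=F_0+F_1$ at frequency $1/h$. By Cauchy–Schwarz, the derivatives of the low-frequency part $F_0$ through order $\nu$ are at most $C\sqrt\Lambda\|F\|_H$.

The kernel $k_\nu$ decays exponentially, so its matrix on any $1$-separated set has norm at most $C$. Applying this to $h^{-\nu}F_1(h\,\cdot)$, whose $H$-norm is at most $C\|F\|_H$, gives $\sum_jF_1(t_j)^2\le Ch^{2\nu}\|F\|_H^2$. Now take

$$\tilde F=F_0+\sum_jF_1(t_j)\chi\big((\cdot-t_j)/h\big).$$

Lemma 2 bounds the $H$-norm of the sum, and disjointness of the supports bounds its $C^\nu$-norm. ∎

### B. Proof of Theorem 1

Fix $A$ and put $\varphi_j=\langle X_j,y-P_Ay\rangle_n$. For $T\subseteq A^c$, $F\in H$ and $c\in\mathbb R^q$, define

$$E_T(F,c)=\|F\|_H^2+|c|^2+\sum_{i\in A\cup T}\frac{(F(t_i)+l_i^\top c-\varphi_i)^2}{\tau_i^2},\qquad e(T)=\min_{F,c}E_T(F,c).$$

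When $\tau_i=0$, the $i$th term is zero if its numerator vanishes and infinite otherwise. Let $U=A\cup T$. Minimum-norm interpolation gives $e(T)=\varphi_U^\top\Gamma_{UU}^{-1}\varphi_U$, while $\zeta_T=\varphi_U^\top(X_U^\top X_U/n)^{-1}\varphi_U$. By Condition 1,

$$\kappa^{-1}e(T)\le\zeta_T\le\kappa\,e(T). \tag{10}$$

So we must build one interpolant for $B$ from interpolants for its small subsets. The next lemma joins compatible interpolants at a cost linear in $|B|$. Its counting step resembles that for well-separated pairs (20).

**Lemma 4 (Gluing).** *Let $B\subseteq A^c$ be nonempty. Suppose that $c$ and $(F_j)_{j\in B}$ satisfy $E_{\{j\}}(F_j,c)\le W^2$ and*

$$|F_i(z)-F_j(z)|\le W(|z-t_i|+|z-t_j|)^\nu\qquad(i,j\in B,\ z\in\mathbb R^d). \tag{11}$$

*Then $e(B)\le CW^2|B|$.*

*Proof.* By homogeneity take $W=1$. We may assume $|B|\ge2$, and we identify indices in $B$ with their locations.

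*Step 1: ordering and labels.* Order $B$ as $x_1,x_2,\dots$, each time taking a point farthest from those already chosen. For $i\ge2$, let $\Delta_i$ be the distance from $x_i$ to its predecessors. The $\Delta_i$ are nonincreasing.

> (i) If two points of $B$ are at distance $D>0$, then some $x_i$ with $i\ge2$ lies within $D$ of one of them and has $D/4\le\Delta_i\le2D$.

Indeed, $x_1$ and the points with $\Delta_i\ge D/4$ approximate every point of $B$ to within $D/4$. The two given points have distinct approximants, at most $3D/2$ apart. Take the later of the two.

Let $\delta(z)=\operatorname{dist}(z,B)$. If $\delta(z)<1$, let the label $\pi(z)$ be the first point of $B$ in the closed ball $\mathbb B(z,2\delta(z))$. Otherwise put $\pi(z)=x_1$.

> (ii) Suppose $\delta(z_0)\le u<1/4$. Let $B'=B\cap\mathbb B(z_0,5u)$ have diameter $D$ and first point $x$. If $|z-z_0|\le u$ and $|z-x|\ge2D$, then $\pi(z)=x$.

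Indeed, $\delta(z)\le2u$, so $B\cap\mathbb B(z,2\delta(z))\subseteq B'$. In particular $\delta(z)\ge|z-x|-D\ge D$. Every point of $B'$ is therefore within $\delta(z)+D\le2\delta(z)$ of $z$.

*Step 2: the interpolant.* Let $\rho(z)$ be the smaller of $1$ and the distance from $z$ to its second-nearest point in $B$. This function is $1$-Lipschitz and bounded away from zero. Choose a maximal disjoint family of balls $\mathbb B(z_a,\rho_a/100)$, where $\rho_a=\rho(z_a)$. The balls $\mathbb B(z_a,\rho_a/20)$ cover $\mathbb R^d$, and the balls $\mathbb B(z_a,\rho_a/2)$ have bounded overlap. Normalizing smooth bumps gives a nonnegative partition of unity $(\theta_a)$ with $\operatorname{supp}\theta_a\subseteq\mathbb B(z_a,\rho_a/10)$ and $|\partial^k\theta_a|\le C_k\rho_a^{-|k|}$. Set

$$F=\sum_a\theta_aF_{\pi(z_a)}.$$

If $x\in B$ and $\theta_a(x)>0$, then $x$ is the only point of $B$ within $2\delta(z_a)$ of $z_a$. Hence $F(x)=F_x(x)$. At each location in $A$, $F$ is a convex combination of the $F_x$. By convexity, the data terms in $E_B(F,c)$ total at most $|B|$. It remains to show that $\sum_QN_Q(F)^2\le C|B|$.

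*Step 3: there are few changes of label.* Call $(a,a')$ *mixed* if $|z_a-z_{a'}|\le\rho_a/2$ and $\pi(z_a)\ne\pi(z_{a'})$. For each $a$ there are at most $C$ such $a'$. We show that there are at most $C|B|$ mixed pairs.

If $\rho_a\ge1/4$, a mixed pair has $\delta(z_a)\le3/2$. By disjointness of the small balls, there are at most $C|B|$ such $a$.

If $\rho_a<1/4$, apply (ii) with $z_0=z_a$ and $u=\rho_a$. The set $B'$ contains a point at distance $\rho_a$ from $z_a$, so both centers are at least $\rho_a/2-D$ from $x$. Since their labels differ, $\rho_a/6<D\le10\rho_a$. By (i), some $x_i$ has $\Delta_i\asymp\rho_a$ and $|x_i-z_a|\le C\rho_a$. Each $i$ arises from at most $C$ indices $a$, which proves the count.

For a mixed pair, put $g_{aa'}=\theta_{a'}(F_{\pi(z_{a'})}-F_{\pi(z_a)})$. The difference in parentheses is at most $C\rho_{a'}^\nu$ on $\mathbb B(z_{a'},\rho_{a'})$. This follows from Eq. 11 when $\rho_a,\rho_{a'}<1$, and from $|F_x|\le C$ otherwise. Lemma 1 gives $\|g_{aa'}\|_H\le C$.

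*Step 4: small cubes.* For a cube $Q$, put $u=20c_0\ell$, and suppose $u\le\rho(z_Q)$. Choose $a$ with $\theta_a(z_Q)>0$. Every $\theta_{a'}$ that meets $Q^*$ has $|z_{a'}-z_a|\le\rho_a/2$. So on $Q^*$,

$$F=F_{\pi(z_a)}+\sum_{a':\,(a,a')\text{ mixed}}g_{aa'},$$

with at most $C$ terms. By Eq. 9, these cubes contribute at most $C\sum_x\|F_x\|_H^2+C\sum_{\text{mixed}}\|g_{aa'}\|_H^2\le C|B|$.

*Step 5: large cubes.* Now suppose $u>\rho(z_Q)$. Every $\theta_a$ that meets $Q^*$ has $|z_a-z_Q|\le u$.

Only boundedly many side lengths have $u\ge1/4$. At those lengths, $F=F_{x_1}$ on $Q^*$ except for at most $C|B|$ cubes near $B$. Each exceptional cube contributes at most $C$, because $|F|\le C$.

For $u<1/4$, apply (ii) with $z_0=z_Q$. Here $B'$ has at least two points, so $0<D\le10u$. A function $\theta_a$ that meets $Q^*$ and has a label other than $x$ must have $|z_a-x|<2D$. It then has $\rho_a\le3D$ and $|\pi(z_a)-z_a|\le4D$. By Eq. 11, on $Q^*$ the function $F-F_x$ is at most $CD^\nu$ in absolute value and vanishes outside $\mathbb B(x,3D)$. Hence

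$$N_Q(F)^2\le2N_Q(F_x)^2+C(D/\ell)^{2\alpha}.$$

The first terms sum to at most $C\sum_x\|F_x\|_H^2\le C|B|$. By (i), charge the second term to an $x_i$ with $\Delta_i\asymp D$ and $|x_i-z_Q|\le C\ell$. Each $i$ is charged by at most $C$ cubes of each side length, and only when $\ell\ge\Delta_i/C$. Its total charge is a geometric sum bounded by $C$. ∎

Compatible interpolants come from the following published result. A closed, convex, symmetric set $\mathcal W$ of jets at $t$ is *Whitney convex with constant $C_0$* if $J_t(PP')\in C_0\mathcal W$ whenever $P\in\mathcal W$, $P'$ is a jet, $0<\delta\le1$, and

$$|\partial^kP(t)|\le\delta^{\nu-|k|},\qquad|\partial^kP'(t)|\le\delta^{-|k|}\qquad(|k|\le m).$$

**Fefferman's theorem** (ref. 16, with modulus of continuity $\delta^{\nu-m}$). *There is $r_0=r_0(m,d)$ with the following property. At finitely many points $t_j$, let $f_j$ be jets and let $\mathcal W_j$ be Whitney convex with constant $C_0$. Suppose that for every set $T$ of at most $r_0$ indices, some $G_T$ with $\|G_T\|_{C^\nu}\le1$ satisfies $J_{t_j}G_T\in f_j+\mathcal W_j$ for $j\in T$. Then some $G$ with $\|G\|_{C^\nu}\le C_1$ satisfies $J_{t_j}G\in f_j+C_1\mathcal W_j$ for all $j$. The constant $C_1$ depends only on $m,d$ and $C_0$.*

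*Completion of the proof.* By Eq. 10 and homogeneity, it suffices to assume that $e(T)\le1$ for all $T\subseteq B$ with $|T|\le r$, and to prove $e(B)\le C\Lambda|B|$.

Consider the convex sets $\{c:\min_FE_T(F,c)\le1\}\subseteq\mathbb R^q$, for $T\subseteq B$ with $|T|\le r_0$. Any $q+1$ of them intersect, because $r\ge(q+1)r_0$. By Helly's theorem they have a common point $c$. By Lemma 3, each such $T$ has a function $G_T$ with $E_T(G_T,c)\le C$ and $\|G_T\|_{C^\nu}\le C\sqrt\Lambda$.

We now absorb all the constraints from $A$ into one convex set at each point of $B$. For $j\in B$, define

$$\mathcal G_j=\Big\{g:\ \|g\|_{C^\nu}\le1,\quad\|g\|_H^2+\sum_{i\in A\cup\{j\}}\frac{g(t_i)^2}{\tau_i^2}\le1\Big\},\qquad\mathcal W_j=J_{t_j}\mathcal G_j.$$

The set $\mathcal G_j$ is convex, symmetric and weakly compact in $H$. Hence $\mathcal W_j$ is convex, symmetric and closed.

To check Whitney convexity, take $P=J_{t_j}g$ with $g\in\mathcal G_j$, and $P',\delta$ as in the definition. Taylor's theorem gives $|\partial^kg|\le C\delta^{\nu-|k|}$ on $\mathbb B(t_j,\delta)$ for $|k|\le m$. Put $\theta=P'\chi((\cdot-t_j)/\delta)$. Then $\|\theta g\|_H\le C$ by Lemma 1, $\|\theta g\|_{C^\nu}\le C$ by the Leibniz rule, and $|\theta g|\le C|g|$ everywhere. So $\theta g\in C\mathcal G_j$, and its jet is $J_{t_j}(PP')$. The Whitney constant is therefore independent of $A$.

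For $j\in T$ we have $G_T-G_{\{j\}}\in C\sqrt\Lambda\,\mathcal G_j$. Apply Fefferman's theorem with $f_j=J_{t_j}G_{\{j\}}$, after dividing by $C\sqrt\Lambda$. It gives $G$ with $\|G\|_{C^\nu}\le C\sqrt\Lambda$, and functions

$$F_j\in G_{\{j\}}+C\sqrt\Lambda\,\mathcal G_j\quad\text{with}\quad J_{t_j}F_j=J_{t_j}G.$$

Thus $E_{\{j\}}(F_j,c)\le C\Lambda$. By Eq. 8, $|F_j(z)-G(z)|\le C\sqrt\Lambda\,|z-t_j|^\nu$, which implies Eq. 11 with $W=C\sqrt\Lambda$. Lemma 4 completes the proof. ∎

### C. Proof of Theorem 2

**Lemma 5.** *Let $A$ be $\lambda$-stable and let $U=A\cup B$ have size at most $2s_{\max}+r$. Put $a=|A\setminus B|$ and $b=|B\setminus A|$. For every $w$ in the span of $X_B$,*

$$R(A)-R(U)\le2L\lambda b,\qquad\lambda a\le4L\lambda b+2L\|P_Ay-w\|_n^2. \tag{12}$$

*Proof.* The first inequality follows from Theorem 1 and stability.

For $j\in U$, let $u_j$ be a unit vector in the span of $X_U$ that is orthogonal to $X_{U\setminus\{j\}}$. Given $J\subseteq U$, let $z=\sum_{j\in J}\pm u_j$ with any signs. Then $P_{U\setminus J}z=0$, and $\|P_{(U\setminus J)\cup T}z\|_n\le|T|$ for $T\subseteq J$. Theorem 1, applied to the response $z$, gives $\|z\|_n^2\le L|J|$. Hence

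$$\sum_{j\in J}|\langle v,u_j\rangle_n|\le\sqrt{L|J|}\,\|v\|_n\quad\text{for every }v. \tag{13}$$

Split $A\setminus B$ into $J_0$, where $\|P_Au_j\|_n^2<1/2$, and the remainder $J_1$. Take $v$ standard Gaussian in the $b$-dimensional range of $P_U-P_A$. Expectations in Eq. 13 give $|J_0|/\sqrt\pi\le\sqrt{L|J_0|b}$, so $|J_0|\le4Lb$.

For $j\in J_1$, the vector $P_Au_j$ lies in the span of $X_A$ and is orthogonal to $X_{A\setminus\{j\}}$. Also $u_j\perp w$. Therefore

$$\lambda\le\xi_j=\frac{\langle P_Ay-w,u_j\rangle_n^2}{\|P_Au_j\|_n^2}\le2\langle P_Ay-w,u_j\rangle_n^2.$$

Eq. 13 now gives $\lambda|J_1|\le2L\|P_Ay-w\|_n^2$. Add the two bounds. ∎

*Part (a).* Put $D_A=R(A)-R(U)$ and $D_B=R(B)-R(U)$. With $w=P_By$, we have $\|P_Ay-w\|_n^2\le2D_A+2D_B$. By Eq. 12,

$$R(A)-R(B)=D_A-D_B\le2D_A+\lambda b-\frac{\lambda a}{4L}\le5L\lambda b-\frac{\lambda a}{4L}.$$

*Part (b).* A round at level $\lambda$ starts from a $2\lambda$-stable set $A$. Every set $A'$ visited in that round has $|A'|\le s_{\max}+r$. By Eq. 12,

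$$\Phi_\lambda(A)-\Phi_\lambda(A')\le(4L+\tfrac32)\lambda(s_{\max}+r).$$

So the round has at most $11L(s_{\max}+r)$ moves. The loop of Algorithm 2 continues only while $\lambda>\gamma R_{\min}$, which bounds the number of rounds. All sacrifices can be computed from the Gram matrix and its Schur complement in the stated time.

*Part (c).* Let $B$ solve Eq. 1. If no visited set has more than $28L^2s$ elements, there is no overflow. At the end, either $R(\hat A)=0$ or $\lambda\le\gamma R(\hat A)$, and Eq. 5 gives the claim.

Otherwise let $A'$ be the first larger set. It is reached in a round at some level $\lambda$, starting from a $2\lambda$-stable set $A$. If $|A|\ge21L^2s$, Eq. 5 gives $R(A)\le R(B)$. If not, Eqs. 3 and 5 give

$$R(A')\le R(A)-\tfrac32\lambda\cdot7L^2s\le R(B)+10L\lambda s-\tfrac{21}2L^2\lambda s\le R(B).\qquad∎$$

### D. Proof of Theorem 3

Constants here may also depend on $q$ and $r$. Fix $A$. For $j\in T\subseteq A^c$, define

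$$f_{T,j}(P,c)=\min\{E_T(F,c):J_{t_j}F=P\}.$$

This function increases with $T$. It is finite on an affine space that depends only on $j$, and there it is a nonnegative quadratic polynomial. It is thus a sum of at most $N=\binom{m+d}{d}+q+1$ squares of affine functions.

Start with $T_0(j)=\{j\}$. Given the sets $T_k(\cdot)$, write $f_{T_k(j)\cup T_k(i),j}$ as such a sum for every $i\in A^c$. From all the affine functions obtained, pivoted Gram–Schmidt selects at most $N$ that express the others with coefficients bounded by $2^N$. Let $T_{k+1}(j)$ be the union of $T_k(j)$ and the sets $T_k(i)$ that supplied the selected functions. Then $|T_k(j)|\le(N+1)^k$, and

$$f_{T_k(j)\cup T_k(i),j}\le Cf_{T_{k+1}(j),j}\quad\text{for all }i\in A^c. \tag{14}$$

*Claim.* Suppose $f_{T_k(j),j}(P,c)\le M$, $j\in T\subseteq A^c$ and $|T|\le k+1$. Then there is a family $(F_i)_{i\in T}$ that satisfies the hypotheses of Lemma 4 with $W^2=C_kM$ and has $J_{t_j}F_j=P$.

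We use induction on $k$. The claim is immediate when $|T|=1$. Otherwise, delete a longest edge from a minimum spanning tree of the locations in $T$. This splits $T$ into $T'\ni j$ and $T''$, at distance at least $\operatorname{diam}(T)/k$. Pick $i\in T''$. By Eq. 14, some $F$ has $J_{t_j}F=P$ and $E_{T_{k-1}(j)\cup T_{k-1}(i)}(F,c)\le CM$.

Apply the induction hypothesis to $(j,P,T')$ and to $(i,J_{t_i}F,T'')$. For $j'\in T'$ and $i'\in T''$, compare successive members of $F_{j'},F_j,F,F_i,F_{i'}$ using Eqs. 8 and 11. This gives

$$|F_{j'}(z)-F_{i'}(z)|\le C\sqrt M\,\big(|z-t_{j'}|+\operatorname{diam}T\big)^\nu.$$

Since $\operatorname{diam}T\le k|t_{j'}-t_{i'}|$, Eq. 11 follows, and the claim is proved.

Take $k=r-1$ and $r'=(N+1)^{r-1}$. The claim and Lemma 4 give $e(T)\le Ce(T_{r-1}(j))$ whenever $j\in T$ and $|T|\le r$. By Eq. 10,

$$\max_{|T|\le r}\zeta_T\le C\kappa^2\max_j\zeta_{T_{r-1}(j)}.$$

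A set that is stable for the restricted search therefore satisfies Lemma 5 with a larger $L$. The proofs of Theorems 2, 4 and 5 use the search only through that lemma, the block size and the decrease of Eq. 3.

For the cost, condition the Gaussian model of Eq. 2 on the coordinates in $A$. The conditional covariances of all remaining coordinates, jets and factors take $O(p^2(|A|+1))$ operations. Each $f_{T,j}$ above is then obtained from a matrix of bounded size, so the recursion takes $O(p^2)$ operations. Since $|A|\le n$, the total, including the sacrifices, is $O(np^2)$. ∎

### E. Proofs of the statistical results

Put $\eta=11\sigma^2\log p/n$. We work on the event that, for all sets $U$ and $A$,

$$\|P_U\epsilon\|_n^2\le\eta|U|,\qquad\|(P_{A\cup A^*}-P_{A\cap A^*})\epsilon\|_n^2\le\eta|A\triangle A^*|,$$

$$\|\epsilon\|_n^2\le2\sigma^2,\qquad R(A)\ge\sigma^2/4\quad\text{if }|A|\le s_{\max}.$$

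The inequality involving $A^*$ is needed only for Theorem 5.

The bound $\Pr(\chi_k^2\ge2k+3x)\le e^{-x}$ (21), with $x=3k\log p$, shows that each of the first two families fails with probability at most $2p^{-2}$. The third inequality fails with probability at most $e^{-n/16}$. For each $A$ of size at most $s_{\max}$, $nR(A)/\sigma^2$ stochastically dominates a central chi-square with at least $n/2$ degrees of freedom. It is below $n/4$ with probability at most $e^{-n/32}$, and there are at most $e^{n/64}$ such sets. The event thus has the stated probability.

Let $A=\hat A$, and let $\lambda$ be the final level. The stopping rule gives $\lambda\ge\gamma\sigma^2/8$. By Condition 3,

$$\eta\le\frac{\gamma\sigma^2}{256L}\le\frac{\lambda}{32L}. \tag{15}$$

We also have

$$|A|\le s_{\max}/2\quad\Longrightarrow\quad\lambda\le3\gamma R(A). \tag{16}$$

This is immediate if there was no overflow. An overflow increases the size by at least $1/(2\gamma)$ while decreasing $\Phi_{\lambda/2}$, so $3\lambda/(8\gamma)\le R(A)$.

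*Proof of Theorem 4.* Use the notation of Lemma 5, and put

$$M=\|P_Ay-\mu\|_n^2,\quad M_B=\|P_B\mu-\mu\|_n^2,\quad V_1=\|P_Ay-P_U\mu\|_n^2,\quad V_2=\|P_U\mu-P_B\mu\|_n^2.$$

By Pythagoras, $M-M_B=V_1-V_2$. The first part of Eq. 12 gives $V_1\le4L\lambda b+2\eta(a+|B|)$. The second part, with $w=P_B\mu$, gives $V_2\ge\lambda a/(4L)-\lambda b-V_1$. With Eq. 15, these yield

$$M-M_B\le10L\lambda|B|-\frac{\lambda a}{8L}.$$

If $|A|>s_{\max}/2$, then $a\ge80L^2|B|$, and so $M\le M_B$. Otherwise Eq. 16 gives $\lambda\le6\gamma(M+2\sigma^2)$. Hence $M-M_B\le t(M+2\sigma^2)$, where $t=60L\gamma|B|\le0.3$. Rearranging and using $(1-t)^{-1}\le1+2t$ proves the theorem. ∎

*Proof of Theorem 5.* Take $B=A^*$. Since $R(A^*)-R(U)\le\eta a$, Eqs. 5 and 15 give $a\le40L^2b$. Thus $|A|\le s_{\max}/5$, and Eq. 16 applies. By Eq. 5,

$$R(A)\le2\sigma^2+15L\gamma s^*R(A),$$

so $R(A)\le3\sigma^2$ and $\lambda\le9\gamma\sigma^2$. Because $P_U\mu=\mu$,

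$$\|\mu-P_A\mu\|_n^2\le2\|(P_U-P_A)y\|_n^2+2\eta(a+b)\le7L\lambda b\le63L\gamma\sigma^2b.$$

Eq. 6 forces $b=0$, and then $a=0$. So $\hat A=A^*$.

Now let $A\ne A^*$ be any set of size at most $s_{\max}$, with $a,b,U$ defined as before. If $a>40L^2b$, then

$$R(A)\ge R(A^*)-\eta a\ge(1-\gamma a/8)R(A^*).$$

Since $\gamma a\le1$, the criterion at $A$ exceeds its value at $A^*$ by at least $\gamma(3a/4-b)>0$.

If $a\le40L^2b$, then $b\ge1$, and Eqs. 6 and 15 give

$$R(A)-R(A^*)\ge\tfrac12\|\mu-P_A\mu\|_n^2-\eta(2a+b)\ge31L\gamma\sigma^2b\ge15\gamma bR(A^*).$$

Since $0<\gamma b\le1$, we have $\log(1+15\gamma b)>\gamma b$, so the criterion is again larger at $A$. Every competitor with $|A|\le s^*$ falls under this second case, which proves the assertion about Eq. 1.

Finally, for the sets $A$ in Eq. 6, Condition 1 and Lemma 2 give

$$\|\mu-P_A\mu\|_n^2\ge(C\kappa)^{-1}\sum_{j\in A^*\setminus A}(\beta_j^*)^2(h_j^{2\nu}+\tau_j^2).$$

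So Eq. 7 implies Eq. 6. ∎

*Proof of Corollary 1.* For large enough $C$, Condition 3 holds, $s^*\le s_{\max}/(200L^2)$, and $n\ge64(2s_{\max}+r)\log p$. Let $U$ have size $\min\{p,2s_{\max}+r\}$. The singular values of $X_U\Sigma_{UU}^{-1/2}/\sqrt n$ lie in $[1/2,3/2]$, except with probability at most $2e^{-n/32}$ (22). A union bound gives Condition 1 with $\kappa=4\kappa_0$, except with probability at most $2e^{-n/64}$. On the same event,

$$(\hat\beta-\beta^*)^\top\Sigma(\hat\beta-\beta^*)\le4\|X(\hat\beta-\beta^*)\|_n^2.$$

Apply Theorem 4 conditionally on $X$, with $B=A^*$. ∎

### F. Proofs of Remarks 2 and 3

Let $\nu\notin\mathbb N$, with no factors or measurement error. Take $m+2$ consecutive points at spacing $h\le1$ along the first axis, and let $v$ hold the coefficients of their $(m+1)$th difference. Since $m<\nu<m+1$,

$$v^\top\Gamma v=(2\pi)^{-d}\int|e^{\mathrm ih\omega_1}-1|^{2m+2}(1+|\omega|^2)^{-\alpha}\,d\omega\asymp h^{2\nu}. \tag{17}$$

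For Remark 2, let $X^\top X/n=\Gamma$ and $y=Xv/\|Xv\|_n$. Identify the columns with the functions $e^{\mathrm ijh\omega_1}$ in $L^2((1+|\omega|^2)^{-\alpha}d\omega)$, and let $h\to0$. By divided differences and dominated convergence, the span of any $m+1$ columns converges to the span of $1,\omega_1,\dots,\omega_1^m$. The unit vector $y$ tends weakly to zero, because it is $O(h^{m+1-\nu})$ on bounded sets of frequencies. So at $A=\varnothing$, every block of size at most $m+1=\lceil\nu\rceil$ has gain tending to zero. The full set has gain one.

For Remark 3, a regular grid of $p$ points in the unit cube contains at least $cp$ disjoint runs of this kind when $p$ is large. Put $\beta^*=\beta_0v$ on an unknown run. Its smallest nonzero coefficient has magnitude $|\beta_0|$. By Eq. 17 and Condition 1, the pairwise Kullback–Leibler divergences are at most $C\kappa n\beta_0^2h^{2\nu}/\sigma^2$. By Fano's inequality, if $\beta_0^2h^{2\nu}\le c\sigma^2\log p/(\kappa n)$ for a small enough $c$, every method misidentifies the support with probability at least $1/2$ for some run. ∎
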